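# The Optimal Distortion of Least Squares Formulations of Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class Linear Discriminant Analysis (LDA) induces the same distances as a linear regression when the scatter matrices satisfy a rank condition. Without this condition, the distances can be distorted by a factor $\rho$, where $1/\rho$ is a lower bound on the nonzero canonical correlations. In this paper, we determine how much of the distortion a better least squares problem can remove. Its rows may be arbitrary functions of one sample, the labels and the class centroids. The transformation must be an affine function of its solution, with an output dimension that does not grow with the sample size. For $k\ge3$ classes in dimension $d\ge(r+1)(k-2)+2$, we prove that the least distortion attainable with $rd$ regressors, in the worst case over datasets of all sizes, is exactly a Zolotarev constant $Z_r(\rho)>1$. An explicit combination of $r$ penalized regressions attains it. With $d$ regressors the optimum is $(1+\rho)/(2\sqrt\rho)$, whereas changing the class indicator matrix alone cannot improve on $\rho$.

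## 1. Introduction

LDA maps labeled data in $\mathbb R^d$ to a low-dimensional space, in which a distance-based classifier is usually applied. For two classes, the map can be found by regressing the label on the data (Duda et al., 2000). Ye (2007) asked whether multi-class LDA is also a least squares problem, and gave a class indicator matrix for which the answer is positive whenever
$$\operatorname{rank}(S_b)+\operatorname{rank}(S_w)-\operatorname{rank}(S_t)=0. \tag{1}$$
Here $S_b$, $S_w$ and $S_t$ are the between-class, within-class and total scatter matrices. The method is called LS-LDA, and the left side of Eq. (1) is the *rank difference*. When the rank difference is positive, LS-LDA can stretch the discriminant directions by unequal factors. Ye reported the ratio of the largest factor to the smallest as a measure of the discrepancy.

Sun et al. (2009) extended the equivalence to other generalized eigenvalue problems under a similar condition. Other studies drop the condition by weakening the equivalence, either to agreement up to a rescaling of each direction (Zhang et al., 2010) or to equality of ranges (Lee & Kim, 2015). A third approach follows the regression with a small eigenvalue problem or matrix inversion (Hastie et al., 1994; Sun et al., 2010; Bing et al., 2024). These results do not say how closely a least squares problem can reproduce the LDA distances without a nonlinear second stage.

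We answer this question for a class of formulations that allows nonlinear features, auxiliary unknowns, quadratic penalties and any number of responses. Each row may read one sample together with the labels and centroids. The read-out is affine, and the output dimension is fixed. The size of a formulation is its number $N$ of regressors, so that $N=d$ for LS-LDA. For $k\ge3$ and $d\ge k$, and in the worst case over datasets of all sizes whose nonzero canonical correlations are at least $1/\rho$, we show the following.

- No class indicator matrix has distortion below $\rho$, which is the distortion of LS-LDA (Section 3).
- A formulation with $rd$ regressors has distortion at most $Z_r(\rho)$ (Section 4).
- Every formulation has distortion at least $Z_r(\rho)$ with $r=\lfloor (N+1)/(d-k+2)\rfloor$. The construction is therefore exactly optimal when $d\ge(r+1)(k-2)+2$ (Section 5).

The construction uses Zolotarev's rational approximation to $s^{-1/2}$, a standard tool for matrix functions (Chiu et al., 2002; Nakatsukasa & Freund, 2016; Jin & Sidford, 2019). Our main contribution is the lower bound. It does not follow from the scalar optimality of Zolotarev's function. A formulation need not act through the canonical correlations, and $rd$ regressors give it rational functions of degree $rd$. We must show that only degree $r$ is of any use.

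Counting the unknowns of a loss minimization problem is also the subject of elicitation complexity (Frongillo & Kash, 2021). That theory permits a nonlinear read-out, and so does not separate one-stage from two-stage methods.

## 2. Overview of LDA and Least Squares LDA

Let $\{(x_i,y_i)\}_{i=1}^n$ be a dataset with $x_i\in\mathbb R^d$ and $y_i\in\{1,\dots,k\}$. Class $j$ has size $n_j\ge1$ and centroid $c^{(j)}$. The global centroid is $c$, and $\tilde X$ is the matrix with columns $x_i-c$. Let $H_b$ have columns $\sqrt{n_j/n}\,(c^{(j)}-c)$. Then
$$S_t=\tfrac1n\tilde X\tilde X^\top,\qquad S_b=H_bH_b^\top,\qquad S_w=S_t-S_b=\tfrac1n\sum_i(x_i-c^{(y_i)})(x_i-c^{(y_i)})^\top .$$
We assume $S_b\neq0$. Take the compact singular value decompositions
$$S_t=U\Sigma^2U^\top,\qquad \Sigma^{-1}U^\top H_b=P\operatorname{diag}(\alpha_1,\dots,\alpha_q)Q^\top, \tag{2}$$
where $q=\operatorname{rank}(S_b)$. The numbers $1\ge\alpha_1\ge\dots\ge\alpha_q>0$ are the nonzero canonical correlations. The rank difference is the number of them that are smaller than 1.

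As in Ye (2007), the LDA transformation is $G=U\Sigma^{-1}P$, so that $G^\top S_tG=I_q$. The range of $S_b$ is that of $U\Sigma P$. Hence
$$\operatorname{range}(S_tG)=\operatorname{range}(S_b),\qquad \|G^\top v\|^2=v^\top S_t^+v\quad\text{for } v\in\operatorname{range}(S_b). \tag{3}$$

LS-LDA uses the indicator matrix with entries $Y_3(ij)=\sqrt{n/n_j}\,\mathbf 1[y_i=j]-\sqrt{n_j/n}$. It satisfies $\tilde XY_3=nH_b$, and the regression returns
$$S_t^+H_b=G\operatorname{diag}(\alpha_i)Q^\top. \tag{4}$$

Fix $d$ and $k$. We write $\mathcal D_\rho$ for the class of datasets, of any size $n$, with $\alpha_q\ge1/\rho$. The class $\mathcal D_1$ consists of the datasets satisfying Eq. (1). From now on, $\rho>1$.

## 3. Least Squares Formulations versus LDA

The *distortion* of $W\in\mathbb R^{d\times\ell}$ is the least $D\ge1$ for which some $\lambda>0$ satisfies
$$\lambda\|G^\top v\|\le\|W^\top v\|\le\lambda D\|G^\top v\|\qquad\text{for all }v\in\mathbb R^d.$$
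It is infinite if no such $D$ exists. Distortion 1 means that $W$ and $G$ give the same distances up to a common scale. By Eq. (4), LS-LDA has distortion $\alpha_1/\alpha_q$. This is the ratio reported by Ye, and it is at most $\rho$ on $\mathcal D_\rho$.

The *summary* of a dataset consists of its label sequence $(y_1,\dots,y_n)$ and its class centroids.

**Definition 3.1.** A *least squares formulation* with $N$ regressors and output dimension $\ell$ assigns to each summary:

1. a number $m$ of responses;
2. for each $i\le n$, arbitrary matrix-valued functions $A_i$ and $B_i$ on $\mathbb R^d$, with $N$ and $m$ columns respectively and equally many rows;
3. an affine map $R:\mathbb R^{N\times m}\to\mathbb R^{d\times\ell}$.

Its output is $W=R(\Theta)$, where $\Theta$ is the minimum-norm minimizer of
$$\sum_{i=1}^n\|A_i(x_i)\Theta-B_i(x_i)\|_F^2 .$$

The integers $N$ and $\ell$ do not depend on the dataset. No continuity is required of $A_i$ or $B_i$, and different samples may be treated differently. Rows that ignore $x_i$ give quadratic penalties. Thus LS-LDA, ridge regression and regression on any fixed feature map with an affine read-out are all included.

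We first consider the formulations in which only the indicator matrix is changed.

**Proposition 3.1.** *Let $k\ge3$ and $d\ge k$. Suppose that each class is assigned a code vector, which may depend on the summary, and let row $i$ of $Y$ be the code of $y_i$. Then $W=(\tilde X\tilde X^\top)^+\tilde XY$ has distortion at least $\rho$ on some dataset in $\mathcal D_\rho$ of rank difference one.*

Hence $Y_3$ is a worst-case optimal class indicator matrix. All proofs not given in the text are in the Appendix.

## 4. Multivariate Linear Regression with a Between-Class Penalty

For $\gamma>0$, let $W_\gamma$ be the minimum-norm minimizer of
$$\tfrac1n\|\tilde X^\top W-Y_3\|_F^2+\gamma\|H_b^\top W\|_F^2. \tag{5}$$
This is LS-LDA with $k$ more rows, namely the weighted centered centroids with zero responses.

**Lemma 4.1.** *For every dataset, $W_\gamma=G\operatorname{diag}\big(\alpha_i/(1+\gamma\alpha_i^2)\big)Q^\top$.*

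With $s=\alpha_i^{-2}\in[1,\rho^2]$, the $i$-th factor equals $\sqrt s/(s+\gamma)$. We therefore want a combination of these functions that is nearly constant on $[1,\rho^2]$.

Let $K(x)$ be the complete elliptic integral of the first kind with modulus $x$, and put
$$\mu(x)=\frac\pi2\,\frac{K(\sqrt{1-x^2})}{K(x)} .$$
The function $\mu$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and $\mu(x)=\log(4/x)+o(1)$ as $x\to0$. It satisfies (Anderson et al., 1997, Chapter 5)
$$\mu\Big(\frac{2\sqrt x}{1+x}\Big)=\frac{\mu(x)}2,\qquad \mu(x)\,\mu\Big(\frac{1-x}{1+x}\Big)=\frac{\pi^2}2. \tag{6}$$
Set $Z_0(\rho)=\infty$, and for $r\ge1$ define $Z_r(\rho)>1$ by
$$\mu\big(1/Z_r(\rho)\big)=\frac{\mu(1/\rho)}{2r}. \tag{7}$$
In particular,
$$Z_1(\rho)=\frac{1+\rho}{2\sqrt\rho},\qquad Z_{2r}(\rho)=Z_1(Z_r(\rho)). \tag{8}$$

We use the following classical result (Akhiezer, 1990; Chiu et al., 2002, Section 5.3).

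**Zolotarev's theorem.** *Let $K'=K(\sqrt{1-\rho^{-2}})$. For $1\le j\le 2r-1$, let $\zeta_j=(\operatorname{sn}/\operatorname{cn})^2(jK'/(2r))$, with modulus $\sqrt{1-\rho^{-2}}$, so that $0<\zeta_1<\dots<\zeta_{2r-1}$. For a suitable $a_0>0$, the function*
$$g(s)=a_0\frac{\prod_{j=1}^{r-1}(s+\zeta_{2j})}{\prod_{j=1}^{r}(s+\zeta_{2j-1})}$$
*satisfies $1\le\sqrt s\,g(s)\le Z_r(\rho)$ on $[1,\rho^2]$. Moreover, there are points $1=u_0<u_1<\dots<u_{2r}=\rho^2$ such that $\sqrt{u_i}\,g(u_i)$ equals $1$ for even $i$ and $Z_r(\rho)$ for odd $i$.*

The zeros and poles of $g$ interlace. Hence $g(s)=\sum_{j=1}^r a_j/(s+\gamma_j)$, with $\gamma_j=\zeta_{2j-1}$ and $a_j>0$.

**Theorem 4.1.** *The matrix $W=\sum_{j=1}^ra_jW_{\gamma_j}$ is the output of a least squares formulation with $rd$ regressors, $k$ responses and output dimension $k$. Its distortion is at most $Z_r(\rho)$ on every dataset in $\mathcal D_\rho$.*

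The matrix $S_t$ may be singular here. For $r=1$ we have $\gamma_1=\rho$, so the method is simply Eq. (5) with $\gamma=\rho$.

## 5. Relationship between the Number of Regressors and the Distortion

Throughout this section, $k\ge3$ and $d\ge k$. Let $e_1,\dots,e_d$ be the standard basis, let $E=\operatorname{span}(e_1,\dots,e_{k-1})$, and let $\Pi$ be the orthogonal projector onto $E$. We use classes of equal size. Their centroids form a fixed regular simplex in $E$, centered at the origin and scaled so that $S_b=\Pi$. Only the within-class scatter will vary.

Let $\delta\in\{1,2\}$, and let $\Omega$ be a finite set of vectors with
$$\{e_k,\dots,e_d\}\subseteq\Omega\subset\operatorname{span}(e_1,\dots,e_\delta,e_k,\dots,e_d). \tag{9}$$
For $w\in(0,\infty)^\Omega$, the matrix
$$S(w)=\Pi+\sum_{x\in\Omega}w_x\,xx^\top$$
is positive definite. Let $M(w)$ be the leading $(k-1)\times(k-1)$ block of $S(w)^{-1}$, and put
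$$\mathcal O=\{w\in(0,\infty)^\Omega: M(w)\succ\rho^{-2}I\}.$$
The matrix $M(w)^{-1}$ is a Schur complement, so it is bounded above by the leading block of $S(w)$. Hence the open set $\mathcal O$ contains all sufficiently small positive $w$.

Consider a dataset with $S_b=\Pi$ and $S_t=S(w)$, where $w\in\mathcal O$. Its squared canonical correlations are the eigenvalues of $M(w)$, so it lies in $\mathcal D_\rho$. By Eq. (9), its rank difference is at most $\delta$. If $W$ has distortion at most $D<\infty$ on this dataset, then $W$ and $G$ have the same range, and Eq. (3) gives
$$(I-\Pi)S(w)W=0, \tag{10}$$
$$M_{bb}(w)\,\|W^\top e_a\|^2\le D^2M_{aa}(w)\,\|W^\top e_b\|^2\qquad(1\le a,b\le k-1). \tag{11}$$

The lower bound has three steps. The first replaces an arbitrary formulation by a single polynomial. It combines the polynomial method (Minsky & Papert, 1969) with the familiar use of Ramsey's theorem to make an algorithm behave uniformly (Yao, 1981).

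**Lemma 5.1.** *Suppose that a formulation with $N$ regressors has distortion at most $D<\infty$ on all datasets in $\mathcal D_\rho$ of rank difference at most $\delta$. For every $\Omega$ satisfying Eq. (9), there is a nonzero polynomial map $F:\mathbb R^\Omega\to\mathbb R^{d\times\ell}$ of total degree at most $N$ such that $W=F(w)$ satisfies Eqs. (10) and (11) for all $w\in\mathcal O$.*

The second step divides the degree by $d-k+2$. An exchange argument finds $d-k+1$ directions outside $E$, each of which uses at least as much degree as a discriminant direction does.

**Lemma 5.2.** *Under the hypothesis of Lemma 5.1, let $r=\lfloor(N+1)/(d-k+2)\rfloor$. Then $r\ge1$, and there are nonzero real vector-valued polynomials $f_1(s,t)$ and $f_2(s,t)$ with*
$$\deg_sf_1\le r-1,\quad\deg_tf_1\le r,\quad\deg_sf_2\le r,\quad\deg_tf_2\le r-1, \tag{12}$$
*such that*
$$D^{-2}\,t\|f_2\|^2\le s\|f_1\|^2\le D^2\,t\|f_2\|^2 \tag{13}$$
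*holds in the following sense. If $\delta=2$, it holds on $[1,\rho^2]^2$. If $\delta=1$, the polynomials do not depend on $t$, and it holds on $[1,\rho^2]\times\{1\}$.*

The third step shows that neither sums of squares nor coupling between $s$ and $t$ can improve on Zolotarev's function. Its proof takes products of one-variable dual certificates, an idea used for polynomial approximation by Newman and Shapiro (1963).

**Lemma 5.3.** *If polynomials as in Lemma 5.2 exist, then $D\ge Z_r(\rho)^{\delta/2}$.*

Together, the three lemmas prove our main result.

**Theorem 5.1.** *Let $k\ge3$, $d\ge k$ and $\rho>1$. Consider any least squares formulation with $N$ regressors, and let $r=\lfloor(N+1)/(d-k+2)\rfloor$. The supremum of its distortion over the datasets in $\mathcal D_\rho$ of rank difference at most two is at least $Z_r(\rho)$. Over those of rank difference at most one, it is at least $\sqrt{Z_r(\rho)}$.*

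If $N=rd$ and $d\ge(r+1)(k-2)+2$, the floor in Theorem 5.1 equals $r$. The lower bound then meets Theorem 4.1.

**Corollary 5.1.** *Let $k\ge3$, $r\ge1$ and $d\ge(r+1)(k-2)+2$. The least worst-case distortion on $\mathcal D_\rho$ of a formulation with $rd$ regressors is exactly $Z_r(\rho)$.*

By Eqs. (6) and (7), $Z_r(\rho)\le D$ holds if and only if $\pi^2r\ge\mu(1/\rho)\,\mu\big(\frac{D-1}{D+1}\big)$. Taking $D=1+\varepsilon$ and $D=(1+\varepsilon)^2$ gives the size needed for a prescribed accuracy.

**Corollary 5.2.** *Let $k\ge3$, $d\ge k$ and $\varepsilon>0$. Let $N_*$ be the least number of regressors with which distortion at most $1+\varepsilon$ can be attained on all of $\mathcal D_\rho$. Then*
$$(d-k+2)\,r_*-1\le N_*\le d\,r_*,\qquad r_*=\Big\lceil\pi^{-2}\,\mu\Big(\frac1\rho\Big)\,\mu\Big(\frac{\varepsilon}{2+\varepsilon}\Big)\Big\rceil .$$
*For $d\ge2k$, $\rho\ge2$ and $\varepsilon\le1/2$, the number $N_*$ is within absolute constant factors of $d\log\rho\,\log(1/\varepsilon)$. The same order is necessary even if only datasets of rank difference at most one are considered.*

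## 6. Numerical Illustration

Table 1 evaluates the bounds by means of Eq. (8). Its entries are worst-case values, not measurements.

*Table 1.* Worst-case distortion minus one on $\mathcal D_\rho$, for $k\ge3$. The last three columns are optimal when $d\ge5k-8$.

| $\rho$ | LS-LDA ($N=d$) | $N=d$ | $N=2d$ | $N=4d$ |
|---|---|---|---|---|
| 1.023 | 0.023 | $6.5\times10^{-5}$ | $5.2\times10^{-10}$ | $3.4\times10^{-20}$ |
| 2 | 1 | 0.061 | $4.3\times10^{-4}$ | $2.3\times10^{-8}$ |
| 10 | 9 | 0.74 | 0.039 | $1.8\times10^{-4}$ |
| 100 | 99 | 4.05 | 0.35 | 0.011 |

The first row corresponds to DOC2, the one dataset in Ye (2007) on which Eq. (1) failed. Its worst split had rank difference one and ratio 1.023, so $\alpha_1=1$ and $1/\alpha_q\approx1.023$. Appending the four centroid rows of Eq. (5) reduces the excess distortion of that split by a factor of more than 300, with no additional unknowns.

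## 7. Conclusion and Discussion

We have determined how closely the least squares formulations of Definition 3.1 can reproduce the distances of multi-class LDA. Ye's indicator matrix is optimal among class indicator matrices, but a between-class penalty lowers the worst-case distortion from $\rho$ to $(1+\rho)/(2\sqrt\rho)$. When $d\ge(r+1)(k-2)+2$, a combination of $r$ such regressions is optimal among all formulations of the same size.

The lower bound extends to rows that read up to $\kappa$ samples in prescribed positions, with $N$ replaced by $\kappa N$ (see the end of Appendix C). The case $\kappa=2$ covers Laplacian penalties whose edge weights are a fixed function of the two endpoints.

The results have several limits. The lower bound concerns deterministic formulations that must work for every sample size. Its hard datasets have repeated points and $n$ far larger than $d$, so it gives no bound for a prescribed $n$. It does not cover $L_1$ penalties or a nonlinear second stage, and two-stage methods do compute LDA exactly. The construction requires $\rho$ to be chosen in advance. Finally, distortion measures agreement with the LDA distances, and we make no claim about classification accuracy. The exact optimum when $d$ is comparable to $k$ remains open.

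## Appendix

### A. Proof of Proposition 3.1

*Proof.* We have $W=S_t^+\Psi$, where $\Psi=\tilde XY/n$ depends only on the summary. Put $\psi_a=\|\Psi^\top e_a\|$.

Use the centroids of Section 5, with two samples per class. For $a=1,2$, displace the two samples of class 1 symmetrically along $e_a$, and leave all other samples at their centroids, so that $S_w=(\rho^2-1)e_ae_a^\top$. The two resulting datasets have the same summary, lie in $\mathcal D_\rho$, and have rank difference one.

By Eq. (3), the ratios $\|W^\top e_b\|/\|G^\top e_b\|$ for $b=1,2$ are $(\psi_1/\rho,\ \psi_2)$ on the first dataset and $(\psi_1,\ \psi_2/\rho)$ on the second. If $\psi_1\psi_2=0$, the distortion is infinite. Otherwise the two distortions are at least $\rho\psi_2/\psi_1$ and $\rho\psi_1/\psi_2$, and one of these is at least $\rho$. □

### B. Proofs of Lemma 4.1 and Theorem 4.1

*Proof.* The normal equations give $W_\gamma=(S_t+\gamma S_b)^+H_b$. By Eq. (2),
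$$H_b=U\Sigma P\operatorname{diag}(\alpha_i)Q^\top,\qquad S_t+\gamma S_b=U\Sigma\big(I+\gamma P\operatorname{diag}(\alpha_i^2)P^\top\big)\Sigma U^\top .$$
Hence $W_\gamma=U\Sigma^{-1}P\operatorname{diag}\big(\alpha_i/(1+\gamma\alpha_i^2)\big)Q^\top$, which proves the lemma.

For the theorem, stack $r$ matrices of size $d\times k$ into $\Theta\in\mathbb R^{rd\times k}$, and add the $r$ objectives in Eq. (5) with $\gamma=\gamma_1,\dots,\gamma_r$. Each data row depends on one sample and the summary. The penalty rows depend only on the summary. The minimum-norm solution has blocks $W_{\gamma_j}$, and $W$ is linear in them.

By the lemma, $W=G\operatorname{diag}\big(\alpha_i^{-1}g(\alpha_i^{-2})\big)Q^\top$. The diagonal entries lie in $[1,Z_r(\rho)]$, and $Q$ has orthonormal columns. Therefore $\|G^\top v\|\le\|W^\top v\|\le Z_r(\rho)\|G^\top v\|$ for all $v$. □

### C. Proof of Lemma 5.1

*Proof.* Call $W$ *compatible* with $w\in\mathcal O$ if Eqs. (10) and (11) hold. Compatibility is preserved when $W$ is multiplied by a scalar, and it defines a closed subset of $\mathcal O\times\mathbb R^{d\times\ell}$. Fix $\eta>0$ so small that $(0,(N+1)\eta]^\Omega\subset\mathcal O$.

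*Step 1: a cube of datasets.* Let $L>2N$. Give each class $2L|\Omega|$ samples, with a fixed label sequence. Place the samples of classes $2,\dots,k$ at their centroids. Divide class 1 into pairs indexed by $(x,i)\in\Omega\times\{1,\dots,L\}$. Given bits $z_{x,i}\in\{0,1\}$, place pair $(x,i)$ at
$$c^{(1)}\pm z_{x,i}\sqrt{\eta n/2}\;x .$$
The summary does not depend on $z$, and $S_t=S(w(z))$ with $w_x(z)=\eta\sum_iz_{x,i}$. So the output $W(z)$ is compatible with $w(z)$ whenever $w(z)\in\mathcal O$.

*Step 2: a polynomial on the cube.* The normal equations are $\mathcal A(z)\Theta=\mathcal B(z)$, where $\mathcal A=\sum_iA_i^\top A_i$ and $\mathcal B=\sum_iA_i^\top B_i$. Each term depends on at most one bit, so both matrices are affine in $z$.

Choose $z^*$ maximizing the rank of $\mathcal A$. The terms of $\mathcal A(z^*)$ are positive semidefinite, so its range $\mathcal V$ is the sum of their ranges. At most $N$ of the terms suffice to span $\mathcal V$. Freeze their bits at the values in $z^*$. For every setting of the remaining bits, the range of $\mathcal A(z)$ contains $\mathcal V$, and by maximality it equals $\mathcal V$.

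Let the columns of $V$ be an orthonormal basis of $\mathcal V$. The minimum-norm solution is $\Theta=V(V^\top\mathcal AV)^{-1}V^\top\mathcal B$. By Cramer's rule,
$$\Phi(z)=\det(V^\top\mathcal A(z)V)\,W(z)$$
is a polynomial of degree at most $N$ in the free bits. We take it to be multilinear, and an empty determinant is 1. Each value $\Phi(z)$ is a positive multiple of $W(z)$.

Setting exactly one free bit to 1 for each $x$ gives $w(z)\in\mathcal O$. There the distortion is finite, so $W(z)\neq0$. Thus $\Phi\ne0$.

*Step 3: normalization.* Consider the assignments in which at most $N$ free bits equal 1. By Möbius inversion, each coefficient of $\Phi$ is a signed sum of at most $2^N$ values at such assignments. Choose one such assignment that maximizes $\|\Phi\|_F$, and scale $\Phi$ so that this maximum is 1. Freeze at 1 the bits that equal 1 in this assignment. The resulting polynomial has a constant term of norm 1, and all its coefficients have norm at most $4^N$.

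At most $2N$ bits are now frozen. They contribute $\eta\beta$ to $w$, for some $\beta\in\{0,\dots,2N\}^\Omega$. Let $\mathcal I$ be the set of indices $i$ for which no $z_{x,i}$ is frozen, so that $|\mathcal I|\ge L-2N$. Set all free bits with $i\notin\mathcal I$ to zero.

*Step 4: symmetrization.* Fix an integer $T\ge N$. Partition the ball of radius $4^N$ in $\mathbb R^{d\times\ell}$ into finitely many cells of diameter at most $1/T$. For each $j\le N$, color the subset $\{i_1<\dots<i_j\}\subseteq\mathcal I$ by the list of cells that contain the coefficients of
$$z_{v_1,i_1}\cdots z_{v_j,i_j},\qquad (v_1,\dots,v_j)\in\Omega^j .$$
The number of colors does not depend on $L$, because $\ell$ is fixed. By the finite Ramsey theorem (Ramsey, 1930), for large $L$ there is a subset of $\mathcal I$ of size $T|\Omega|$ on which each of these $N$ colorings is constant.

Split this subset into consecutive blocks $\mathcal I_x$, $x\in\Omega$, of size $T$. Set each free bit $z_{x,i}$ with $i\notin\mathcal I_x$ to zero. The cell containing the coefficient of a remaining monomial now depends only on the numbers $\nu_x$ of its variables in each block. Choose a representative coefficient $C_{\nu,T}$ for each multi-index $\nu$ with $|\nu|\le N$.

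If exactly $j_x$ bits equal 1 in block $\mathcal I_x$, and $\mathbf j=(j_x)_{x\in\Omega}$, then $w=\eta(\beta+\mathbf j)$ and
$$\Phi=\sum_{|\nu|\le N}C_{\nu,T}\prod_{x\in\Omega}\binom{j_x}{\nu_x}+O(1/T).$$
The implied constant depends only on $\mathbf j$.

*Step 5: two limits.* Let $T\to\infty$ along a subsequence on which $\beta$ is constant and every $C_{\nu,T}$ converges. The limit is a polynomial in $\mathbf j$ of degree at most $N$, whose value at $0$ has norm 1. Substitute $\mathbf j=w/\eta-\beta$. This gives a nonzero polynomial $F_\eta$ such that $F_\eta(w)$ is compatible with $w$ at every point of
$$\mathcal O\cap\eta\big(\beta+\mathbb Z_{\ge0}^\Omega\big).$$

Scale the coefficient vector of $F_\eta$ to have norm 1. Let $\eta\to0$ along a subsequence on which $F_\eta$ converges, and call the limit $F$. Then $F\ne0$. The entries of $\beta$ are at most $2N$, so every point of $\mathcal O$ is a limit of points of these grids. By closedness, $F(w)$ is compatible with $w$ throughout $\mathcal O$. □

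If each row reads at most $\kappa$ samples in prescribed positions, Step 2 freezes at most $\kappa N$ bits and gives degree at most $\kappa N$. Everything else, here and in Appendix D, is unchanged with $\kappa N$ in place of $N$.

### D. Proof of Lemma 5.2

*Proof.* Put $p=d-k+1$. Call a set $J$ of $p$ vectors a *complement* if $\operatorname{span}(J)\oplus E=\mathbb R^d$. For a complement $J$ and $a\le\delta$, define
$$v_a(J)=e_a+\sum_{x\in J}x .$$
This vector is not in $J$. Replacing any one element of $J$ by it gives another complement.

*Step 1: the choice of $\Omega$.* Let $\Omega_0=\{e_k,\dots,e_d\}$. Obtain $\Omega_{i+1}$ from $\Omega_i$ by adding $v_a(J)$ for all $a\le\delta$ and all complements $J\subseteq\Omega_i$. The finite set $\Omega=\Omega_{N+1}$ satisfies Eq. (9). Let $F=\sum_\nu C_\nu w^\nu$ be given by Lemma 5.1.

Write $\nu(J)=\sum_{x\in J}\nu_x$ and $\deg_JF=\max\{\nu(J):C_\nu\ne0\}$. Let $h_i$ be the maximum of $\deg_JF$ over complements $J\subseteq\Omega_i$. Since
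$$0\le h_0\le\dots\le h_{N+1}\le N,$$
there is an $i\le N$ with $h_i=h_{i+1}$. Call this value $h$. Fix a complement $J\subseteq\Omega_i$ with $\deg_JF=h$, and write $v_a=v_a(J)$. For $x\in J$, the complement $J_{x,a}=(J\setminus\{x\})\cup\{v_a\}$ lies in $\Omega_{i+1}$. Therefore
$$\deg_{J_{x,a}}F\le h. \tag{14}$$

*Step 2: leading coefficients.* We claim that, for every complement $J'\subseteq\Omega$,
$$\nu(J')=\deg_{J'}F\quad\Longrightarrow\quad x^\top C_\nu=0\ \text{ for all }x\in J'. \tag{15}$$
Eq. (10) holds on a nonempty open set, so it gives the polynomial identity
$$\sum_{x\in\Omega}w_x\,(I-\Pi)x\;x^\top F(w)=0.$$
Let $F_{J'}$ be the sum of the terms of $F$ with $\nu(J')=\deg_{J'}F$. The part of the identity of degree $\deg_{J'}F+1$ in the variables of $J'$ is
$$\sum_{x\in J'}w_x\,(I-\Pi)x\;x^\top F_{J'}(w)=0 .$$
The vectors $(I-\Pi)x$, $x\in J'$, are linearly independent. Hence $x^\top F_{J'}=0$ for each $x\in J'$, which proves Eq. (15).

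*Step 3: the exchange.* Let $C_\nu\ne0$ and $\nu(J)=h$. For every $x\in J$, Eq. (14) gives
$$\nu(J_{x,a})=h-\nu_x+\nu_{v_a}\le h .$$
Thus $\nu_x\ge\nu_{v_a}$ for all $p$ elements $x$ of $J$. It follows that $(p+1)\nu_{v_a}\le N$, so $\nu_{v_a}\le r$.

Suppose in addition that $e_a^\top C_\nu\ne0$. Eq. (15), applied to $J$, gives $v_a^\top C_\nu=e_a^\top C_\nu\ne0$. Applied to $J_{x,a}$, it then gives $\nu(J_{x,a})<\deg_{J_{x,a}}F\le h$. Thus $\nu_x\ge\nu_{v_a}+1$ for all $x\in J$. It follows that $(p+1)(\nu_{v_a}+1)\le N+1$, so $\nu_{v_a}\le r-1$.

We have shown that $F_J$ has degree at most $r$ in $w_{v_a}$, and that $e_a^\top F_J$ has degree at most $r-1$ in $w_{v_a}$. For $r=0$, the latter statement means that $e_a^\top F_J=0$.

*Step 4: removing the other variables.* Since $F_J\neq0$, we can choose values $\theta_x>0$, for $x\in\Omega\setminus\{v_1,\dots,v_\delta\}$, whose substitution leaves $F_J$ a nonzero polynomial. For $s_1,\dots,s_\delta\in(1,\rho^2)$ and $\tau,\sigma>0$, set
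$$w_{v_a}=s_a-1,\qquad w_x=\tau\theta_x\ \ (x\in J),\qquad w_x=\sigma\theta_x\ \ \text{(all other }x).$$
Put $s_a=1$ for $\delta<a\le k-1$.

As $\tau\to\infty$, the matrix $\tau^{-h}F(w)$ converges to a nonzero polynomial in $\sigma,s_1,\dots,s_\delta$. Let $\sigma^j\hat F(s_1,\dots,s_\delta)$ be its lowest nonzero term in $\sigma$. The polynomial $\hat F$ inherits the degree bounds of Step 3, and $x^\top\hat F=0$ for all $x\in J$.

To compute $M(w)$, apply the linear change of coordinates that fixes $E$ pointwise and maps $J$ onto $\{e_k,\dots,e_d\}$. This does not change $M(w)$. In the new coordinates, the blocks of $S(w)$ with respect to $E\oplus E^\perp$ satisfy
$$S_{11}=\operatorname{diag}(s_1,\dots,s_{k-1})+O(\sigma),\qquad S_{22}\succeq\tau\big(\min_{x\in J}\theta_x\big)I,$$
and neither $S_{11}$ nor $S_{12}$ depends on $\tau$. We have $M(w)^{-1}=S_{11}-S_{12}S_{22}^{-1}S_{21}$. Hence $w\in\mathcal O$ for all small $\sigma$ and all $\tau$. Moreover, $M(w)\to\operatorname{diag}(1/s_a)$ when first $\tau\to\infty$ and then $\sigma\to0$.

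Divide Eq. (11) by $\tau^{2h}\sigma^{2j}$ and take these two limits. With $f_a=\hat F^\top e_a$, we obtain
$$s_a\|f_a\|^2\le D^2s_b\|f_b\|^2\qquad(1\le a,b\le k-1).$$
By continuity, this holds on $[1,\rho^2]^\delta$.

If one $f_b$ were the zero polynomial, then all of $f_1,\dots,f_{k-1}$ would be. In that case $\hat F^\top$ would vanish on both $E$ and $J$, contradicting $\hat F\neq0$. Hence $f_1$ and $f_2$ are nonzero, and Step 3 forces $r\ge1$. Taking $(s,t)=(s_1,s_2)$ gives Eqs. (12) and (13). □

### E. Proof of Lemma 5.3

*Proof.* Write $Z=Z_r(\rho)$, and let $g$ and $u_0,\dots,u_{2r}$ be as in Section 4. Put
$$\omega(s)=\prod_{i=0}^{2r}(s-u_i),\qquad \xi_i=\frac1{\sqrt{u_i}\,|\omega'(u_i)|},$$
$$\langle\phi\rangle_0=\sum_{i\text{ even}}\xi_i\phi(u_i),\qquad\langle\phi\rangle_1=\sum_{i\text{ odd}}\xi_i\phi(u_i).$$
The sign of $\omega'(u_i)$ is $(-1)^i$, and $\omega$ is negative on the negative axis.

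*Step 1: two inequalities in one variable.* Let $\phi$ be a real polynomial that is nonnegative on $\mathbb R$. We claim that
$$\langle\phi\rangle_0\ge Z\langle\phi\rangle_1\qquad\text{if }\deg\phi\le2r, \tag{16}$$
$$\langle s\phi\rangle_1\ge Z\langle s\phi\rangle_0\qquad\text{if }\deg\phi\le2r-2. \tag{17}$$

In the first case, $\phi g/\omega=O(s^{-2})$ at infinity, so its residues sum to zero. Using the values of $g$ at the points $u_i$, we get
$$\langle\phi\rangle_0-Z\langle\phi\rangle_1+\sum_{j=1}^r\frac{a_j\,\phi(-\gamma_j)}{\omega(-\gamma_j)}=0 .$$
Each term of the last sum is nonpositive, which proves Eq. (16).

In the second case, $\phi/(g\omega)=O(s^{-2})$, and in the same way
$$\langle s\phi\rangle_0-Z^{-1}\langle s\phi\rangle_1+\sum_{j=1}^{r-1}\frac{\phi(-\zeta_{2j})}{g'(-\zeta_{2j})\,\omega(-\zeta_{2j})}=0 .$$
Since $g'(s)=-\sum_ja_j/(s+\gamma_j)^2<0$, each term of the last sum is nonnegative. This proves Eq. (17).

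*Step 2: the case $\delta=2$.* Let $\phi_1=s\|f_1\|^2$ and $\phi_2=t\|f_2\|^2$. Write $\langle\cdot\rangle_{ab}$ for the result of applying $\langle\cdot\rangle_a$ in $s$ and $\langle\cdot\rangle_b$ in $t$. By Eq. (12), we may apply Eq. (17) in one variable and then Eq. (16) in the other:
$$\langle\phi_1\rangle_{10}\ge Z\langle\phi_1\rangle_{00}\ge Z^2\langle\phi_1\rangle_{01},\qquad \langle\phi_2\rangle_{01}\ge Z\langle\phi_2\rangle_{00}\ge Z^2\langle\phi_2\rangle_{10}.$$
Combining these with Eq. (13) gives
$$\langle\phi_1\rangle_{10}\ge Z^2\langle\phi_1\rangle_{01}\ge\frac{Z^2}{D^2}\langle\phi_2\rangle_{01}\ge\frac{Z^4}{D^2}\langle\phi_2\rangle_{10}\ge\frac{Z^4}{D^4}\langle\phi_1\rangle_{10}.$$
The functional $\langle\cdot\rangle_{10}$ has positive weights on a grid of $r$ values of $s$ and $r+1$ values of $t$. By Eq. (12), the nonzero polynomial $f_1$ cannot vanish on this whole grid. So $\langle\phi_1\rangle_{10}>0$, and $D\ge Z$.

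*Step 3: the case $\delta=1$.* Now $\phi_1=s\|f_1\|^2$ and $\phi_2=\|f_2\|^2$ depend only on $s$. Eqs. (13), (16) and (17) give
$$\langle\phi_1\rangle_1\ge Z\langle\phi_1\rangle_0\ge\frac Z{D^2}\langle\phi_2\rangle_0\ge\frac{Z^2}{D^2}\langle\phi_2\rangle_1\ge\frac{Z^2}{D^4}\langle\phi_1\rangle_1 .$$
The nonzero polynomial $f_1$ has degree at most $r-1$, so it does not vanish at all $r$ points of odd index. Hence $\langle\phi_1\rangle_1>0$, and $D\ge\sqrt Z$. □
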